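\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\inv}{^{-1}}
\newcommand{\T}{^{\top}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Plug-and-play Solvability up to an Arbitrarily Small Load Margin for DC Microgrids with Constant Power Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a resistive DC grid with nonnegative constant-power demands which grows by the attachment of microgrids. Its source voltages differ by at most a factor $\kappa$, and at most $k$ of its $n$ loads are open for new lines at any time. The plug-and-play solvability condition of Jeeninga, De Persis and van der Schaft can be conservative by an unbounded factor. We give a sufficient condition which accepts every interconnection that could carry $1+\eps$ times its demands. It reads only the new microgrid and a record of at most $(k+1)(2d)^{k+1}$ real numbers, where $d=O(\kappa\eps\inv\log(2n\kappa/\eps))$. The record is updated exactly at each attachment, and no virtual shunts are needed.

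We also prove that a cost exponent linear in $k$ is unavoidable. For a single attachment we find a sharp threshold: any conservativeness factor above $1+\kappa^2$ is attained by storing $O(k^2)$ numbers, whereas any factor below it makes the storage or the decision time exponential in $k$.
\end{abstract}

\section{Introduction}
A DC grid may be assembled over many years from microgrids with different owners. Each attachment changes the voltages elsewhere, and with constant-power loads it can leave the power flow equations without a solution. One would like to exclude this outcome without collecting and analyzing the whole grid every time.

For a grid which is known in full, solvability is well understood. An explicit sufficient condition was given in \cite{SDB}, and an algorithmic test in \cite{MMOSP}. The papers \cite{partI,partII} give necessary and sufficient conditions in terms of matrix inequalities. All of these involve every load in the grid.

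A plug-and-play condition was introduced by Jeeninga, De Persis and van der Schaft \cite[Theorem 15]{JDS}. It extends a block Cholesky decomposition by one block for each microgrid, and reserves room for future lines by virtual shunts. It is more conservative than \cite{SDB}, and its authors list the analysis of this conservativeness as a topic for further work. Example \ref{ex:gap} below shows that the loss is unbounded, even with three loads.

Network reduction is a related line of research. Kron reduction is exact for linear networks \cite{DB}, and recent variants bound the voltage error over a set of injections in a linearized model \cite{MBAC}. The holomorphic embedding method expands the voltages in power series \cite{Trias,TM}. It has multivariate versions \cite{Liu} and has been used to build nonlinear network equivalents \cite{ZTR}. Lower bounds on the size of equivalents are known for a different model, that of power-law resistors \cite{incomp}. We know of no earlier reduction which certifies solvability after arbitrary attachments and has a guaranteed bound on its conservativeness.

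This paper gives a condition which (i) is evaluated and maintained from the new microgrid and a record of the grid, (ii) guarantees that the interconnection is feasible, and (iii) holds whenever the interconnection has a load margin $\eps$, provided that the order of the record is large enough. The required order depends on $\eps$, on the ratio $\kappa$ of the source voltages, and logarithmically on the number of loads. It does not depend on the topology, the conductances or the number of attachments. As in \cite{JDS}, loads do not inject power, and those which may receive future lines must be declared.

The length of the record is polynomial in its order, with an exponent linear in the number $k$ of these loads. We prove that such an exponent must appear in the storage or the running time of any condition of this kind, and that for $k\ge2$ exactness cannot be had at a cost independent of the grid. For a single attachment we show that $1+\kappa^2$ is the infimum of the conservativeness factors attainable at a cost polynomial in $k$. Costs are counted in real numbers and exact arithmetic operations.

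The power series that we use, and the idea of reducing a network with them, come from the holomorphic embedding literature. The new ingredient is a feasibility certificate which is \emph{linear} in finitely many Taylor coefficients. The certificates of all inaccessible loads can therefore be added into one polynomial, which passes through any number of attachments without error.

\subsection{Organization of the Paper}
Section \ref{sec:prelim} collects preliminaries, and Section \ref{sec:feas} describes the model. Section \ref{sec:fixed} proves the certificate for a fixed grid. Section \ref{sec:dyn} defines the record and contains the main theorem. Section \ref{sec:limits} proves the threshold and the lower bounds, and Section \ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[v]$ for the diagonal matrix with diagonal $v$, $\one$ for the all-ones vector, and $v\circ w$ for the entrywise product. Inequalities are entrywise, and so are $v\inv$, $v^2$ and $\sqrt v$ for a vector $v$. Index sets as subscripts select subvectors and submatrices.

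\subsection{M-matrices}
A symmetric positive definite matrix with nonpositive off-diagonal entries is an M-matrix and has a nonnegative inverse. Its principal submatrices and Schur complements are of the same type \cite{BP}.

\subsection{Power series}
We use formal power series in a scalar $z$ and a possibly empty vector $\xi$. Degree means total degree. If series without constant term are substituted into another series, the terms of the result up to degree $m$ depend only on the terms up to degree $m$ of the series involved.

\begin{lemma}\label{lem:series}
Let $M\ge0$ be square, and let $\ell(z,\xi)$ be a vector of linear forms with nonnegative coefficients. The equation
\begin{align}\label{eq:series}
U=\ell(z,\xi)+zM(\one-U)\inv
\end{align}
has a unique formal solution without constant term. The coefficients of $U$ and of $X:=(\one-U)\inv$ are nonnegative.

Suppose that at a real point $(z,\xi)\ge0$ some vector $0\le w<\one$ satisfies $\ell(z,\xi)+zM(\one-w)\inv\le w$. Then both series converge at this point, with $U\le w$ and $X\le(\one-w)\inv$.
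\end{lemma}
\begin{proof}
The terms of degree $m$ on the right of \eqref{eq:series} involve only terms of $U$ of lower degree. This gives existence, uniqueness and nonnegativity. Iterate the right-hand side, starting from $0$. The $m$-th iterate has nonnegative coefficients and agrees with $U$ up to degree $m$. By induction its value at the given point is at most $w$. Hence all partial sums of $U$ are at most $w$, and $X=\sum_{j\ge0}U^j\le(\one-w)\inv$.
\end{proof}

Series of nonnegative terms may be rearranged. Hence, at any nonnegative point where $X$ converges, the values satisfy $U<\one$, $X=(\one-U)\inv$ and \eqref{eq:series}.

\section{Feasibility of DC Power Grids}\label{sec:feas}
A grid has a set $L$ of loads with demands $P\ge0$, a set $S$ of sources with fixed voltages $V_S>0$, and lines with conductances $g_{ij}=g_{ji}\ge0$. Let $Y$ be its Laplacian matrix, and put $A:=Y_{LL}$ and $I^*:=-Y_{LS}V_S\ge0$. The power flow equations for the load voltages $V>0$ are
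\begin{align}\label{eq:pf}
AV+[P]V\inv=I^*.
\end{align}

\begin{defn}
The grid is \emph{feasible} if \eqref{eq:pf} has a positive solution. It is \emph{$\rho$-feasible} if this holds with $\rho P$ in place of $P$.
\end{defn}

We take the highest admissible source voltage as the unit of voltage. The following is assumed of every grid in this paper, both before and after an attachment.

\begin{assumption}\label{as}
Every load is joined by a path to a source. All source voltages lie in $[1/\kappa,1]$, where $\kappa\ge1$ is fixed.
\end{assumption}

The matrix $A$ is then a positive definite M-matrix. Since $A\one=-Y_{LS}\one$, the open-circuit voltages $V^*:=A\inv I^*$ satisfy $\kappa\inv\one\le V^*\le\one$. With $M:=A\inv[P]\ge0$, equation \eqref{eq:pf} reads $V=V^*-MV\inv$, so every solution is at most $V^*$. The sufficient condition of \cite{SDB} for feasibility is
\begin{align}\label{eq:sdb}
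M(V^*)\inv<\tfrac14V^*.
\end{align}
The next lemma is the standard monotonicity argument for this problem; compare \cite{MMOSP,partII}.

\begin{lemma}\label{lem:sub}
If $v>0$ and $v\le V^*-Mv\inv$, then \eqref{eq:pf} has a solution $V\ge v$. This applies in particular if $v>0$ and
\begin{align}\label{eq:sub}
Av+[P]v\inv\le I^*.
\end{align}
\end{lemma}
\begin{proof}
The map $V\mapsto V^*-MV\inv$ is nondecreasing. Its iterates from $V^*$ decrease and stay above $v$, so they converge to a solution. For the last claim, multiply \eqref{eq:sub} by $A\inv\ge0$.
\end{proof}

Let $q$ collect the squared voltages at all nodes, sources included. Row $i$ of \eqref{eq:sub} is equivalent to
\begin{align}\label{eq:Q}
Q_i(q):=\sum_{j\in L\cup S}g_{ij}\bigl(q_i-\sqrt{q_iq_j}\bigr)\le-P_i.
\end{align}
The function $Q_i$ vanishes on constant vectors, is nonincreasing in $q_j$ for $j\ne i$, and is convex. This convexity also underlies the conic relaxation in \cite{GL}.

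\section{Microgrids with a fixed topology}\label{sec:fixed}
We first treat the interconnected microgrids as one grid, and derive a certificate of a form suited to Section \ref{sec:dyn}.

\subsection{The embedded equations}
In terms of the voltage drops $u=\one-V$, equation \eqref{eq:pf} becomes $Au=b+[P](\one-u)\inv$, where
\[
b:=A\one-I^*=-Y_{LS}(\one-V_S)\ge0.
\]
As in the holomorphic embedding method \cite{Trias,TM}, we introduce a parameter $z$ and define the mismatch
\begin{align}\label{eq:E}
E(z,u):=Au-z\bigl(b+[P](\one-u)\inv\bigr).
\end{align}
Inequality \eqref{eq:sub} says that $E(1,\one-v)\ge0$. Row $i$ of $E$ is a sum of contributions of single lines and of the demand:
\begin{multline}\label{eq:Erow}
E_i=\sum_{j\in L}g_{ij}(u_i-u_j)\\
+\sum_{j\in S}g_{ij}\bigl(u_i-z(1-V_j)\bigr)-\frac{zP_i}{1-u_i}.
\end{multline}

Put $u^*:=A\inv b=\one-V^*$. By Lemma \ref{lem:series}, $E(z,u)=0$ has a unique formal solution $u(z)=\sum_{m\ge1}u^{(m)}z^m$. Let
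\[
x(z):=(\one-u(z))\inv=\textstyle\sum_{m\ge0}x^{(m)}z^m .
\]
All coefficients are nonnegative. From $x=\one+u\circ x$ and $u=z(u^*+Mx)$ we obtain $x^{(0)}=\one$ and
\begin{align}\label{eq:rec}
x^{(m+1)}=u^*\circ x^{(m)}+\sum_{i+j=m}x^{(i)}\circ Mx^{(j)}.
\end{align}

\subsection{A certificate from finitely many coefficients}
Fix an integer $d\ge1$, called the \emph{order}, and let $\theta:=2d/(2d-1)$. For a scalar series $\varphi=\sum_m\varphi^{(m)}z^m$ we define the linear functional
\[
\Lambda_d(\varphi):=(2d-1)\sum_{m=d}^{2d-1}\theta^{m+1}\varphi^{(m)}.
\]

\begin{theorem}\label{thm:cert}
Let Assumption \ref{as} hold.
\begin{enumerate}
\item[i)] If $\Lambda_d(x_i)\le1$ for every load $i$, then the grid is feasible. More precisely, \eqref{eq:pf} has a solution $V\ge y\inv$, where $y:=\sum_{m=0}^{d-1}\theta^{m+1}x^{(m)}$.
\item[ii)] If the grid is $(1+\eps)$-feasible with $0<\eps\le1$, then every load $i$ satisfies
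\[
0\le\Lambda_d(x_i)\le2e\,d^2\,e^{-\eps d/(5\kappa)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
i) Expanding $y$ and comparing term by term with \eqref{eq:rec} gives
\begin{align*}
&y\circ(u^*+My)\\
&\quad=\sum_{i<d}\theta^{i+1}u^*\circ x^{(i)}+\sum_{i,j<d}\theta^{i+j+2}x^{(i)}\circ Mx^{(j)}\\
&\quad\le\sum_{m=1}^{2d-1}\theta^{m+1}x^{(m)}
\le y-\theta\one+\tfrac1{2d-1}\one=y-\one .
\end{align*}
Division by $y>0$ yields $y\inv\le V^*-My$. Now apply Lemma \ref{lem:sub} with $v=y\inv$.

ii) Let $V>0$ satisfy $V=V^*-(1+\eps)MV\inv$. Put
\[
\delta:=\frac{\eps}{4\kappa},\quad r:=1+\delta,\quad c:=1-(\kappa-1)\delta\in(0,1].
\]
Since $(r-c)V^*=\kappa\delta V^*\ge\delta\one$, we have $\one-cV^*\ge ru^*$. Moreover,
\[
(1+\eps)c^2\ge1+\eps-4(\kappa-1)\delta=1+4\delta\ge r.
\]
The vector $w:=\one-cV$ therefore satisfies $0\le w<\one$ and
\begin{align*}
w&=\one-cV^*+(1+\eps)c^2M(\one-w)\inv\\
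&\ge ru^*+rM(\one-w)\inv .
\end{align*}
Lemma \ref{lem:series} gives $\sum_mr^mu^{(m)}\le\one$. For $m\ge1$ the identity $x=\one+u\circ x$ implies
\[
r^mx^{(m)}=\sum_{j=1}^m\bigl(r^ju^{(j)}\bigr)\circ\bigl(r^{m-j}x^{(m-j)}\bigr),
\]
so $r^mx^{(m)}\le\one$ by induction. Since $\theta^{2d-1}\le e$, each of the $d$ weights in $\Lambda_d$ is at most $2ed$. Hence $\Lambda_d(x_i)\le2ed^2r^{-d}$. Finally, $\ln r\ge\delta/(1+\delta)\ge\eps/(5\kappa)$.
\end{proof}

If $d=1$ and $\kappa=1$, the condition in i) reads $4M\one\le\one$, which is \eqref{eq:sdb} with equality allowed. Part ii) shows that higher orders approach the true loadability limit, at a rate that is the same for all grids with a given $\kappa$.

\section{Microgrids with a growing topology}\label{sec:dyn}
We now let the grid grow. The first example shows how much can be lost by using virtual shunts.

\begin{example}\label{ex:gap}
A source of voltage $1$ feeds load 1, which feeds load 2, both through unit conductances. We attach load 3 to load 1 by a line of conductance $g\ge1$. All demands equal $p$. The interconnection has $V^*=\one$ and $M\one=p\,(3,\,4,\,3+1/g)\T$, so it is feasible for $p<1/16$ by \eqref{eq:sdb}.

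To apply \cite[Theorem 15]{JDS}, load 1 needs a virtual shunt of at least $g$. By \cite[Theorem 10 and Lemma 12]{JDS}, the hypotheses of that theorem imply \eqref{eq:sdb} for the two-load grid with a shunt of exactly $g$ at load 1. For this grid
\[
A\inv=\frac1{1+g}\begin{pmatrix}1&1\\1&2+g\end{pmatrix},\qquad V^*=\frac1{1+g}\one .
\]
The second row of \eqref{eq:sdb} requires $p<1/(4(1+g)(3+g))$. Thus a factor of at least $(1+g)(3+g)/4$ is lost.
\end{example}

\subsection{Ports and records}
We split the loads into \emph{ports} $B$, which may receive new lines, and \emph{closed loads} $C$, which may not. In \cite{JDS} the role of ports is played by the loads with a remaining virtual shunt. Here no bound on the conductance of future lines is required.

An \emph{attachment} adds a set $N$ of loads, some sources and some lines. With $W:=B\cup N$, each end of a new line is a node of $W$ or a source, old or new. The data of the attachment are the new demands, the new conductances, and the voltages of the sources met by new lines. Its \emph{size} is the number of new nodes and lines. Afterwards any subset $B'\subseteq W$ may be chosen as the new set of ports.

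Treat the voltage drops at the ports as variables $\xi=u_B$. The equations $E_C=0$ for $U=u_C$ read
\begin{align}\label{eq:U}
U=H\xi+zA_{CC}\inv\bigl(b_C+[P_C](\one-U)\inv\bigr),
\end{align}
where $H:=-A_{CC}\inv A_{CB}\ge0$. Let $U(z,\xi)$ and $X(z,\xi)$ be the series given by Lemma \ref{lem:series}, and define
\begin{align*}
F(z,\xi)&:=E_B\bigl(z,(U(z,\xi),\xi)\bigr),\\
G(z,\xi)&:=\textstyle\sum_{i\in C}X_i(z,\xi).
\end{align*}

\begin{defn}
The \emph{record of order $d$} of the grid consists of the terms of $F$ and $G$ of degree less than $2d$.
\end{defn}

The vector $F$ is a nonlinear Kron reduction and describes the currents at the ports. The scalar $G$ will guard the closed loads against collapse. With at most $k$ ports, the record has at most $(k+1)R$ coefficients, where
\[
R:=\binom{2d+k}{k+1}\le(2d)^{k+1}.
\]

\begin{lemma}\label{lem:update}
Let $|B|,|B'|\le k$, and let $x(z)$ be the series of the interconnection. The old record and the data of the attachment determine
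\begin{enumerate}
\item[i)] the record of order $d$ of the interconnection with ports $B'$;
\item[ii)] the terms of degree less than $2d$ of $x_i$ for $i\in W$, and of $\sum_{i\in C}x_i$.
\end{enumerate}
Both are computed in a number of arithmetic operations which is polynomial in $R$ and in the size of the attachment.
\end{lemma}
\begin{proof}
Let primes refer to the interconnection. By \eqref{eq:Erow} we have $E'_C=E_C$. The rows $E'_B$ differ from $E_B$ by the linear terms of the new lines, and the rows $E'_N$ involve only $z$, $u_W$ and the data of the attachment. Therefore
\[
\Phi(z,w):=E'_W\bigl(z,(U(z,w_B),w)\bigr)
\]
is obtained from $F(z,w_B)$ by adding known terms and appending known rows. Its linear part in $w$ is the Schur complement $\hat A$ of $A_{CC}$ in $A'$, which is positive definite.

Let $D:=W\setminus B'$ and write $w=(\xi',\Omega)$ with $\xi'=w_{B'}$ and $\Omega=w_D$. Consider the iteration
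\begin{align}\label{eq:iter}
\Omega\leftarrow\Omega-\hat A_{DD}\inv\Phi_D\bigl(z,(\xi',\Omega)\bigr)
\end{align}
on series in $(z,\xi')$ without constant term. On the right, $\Omega$ occurs only in terms of degree at least two. So series which agree up to degree $m$ are mapped to series which agree up to degree $m+1$. It follows that $\Phi_D=0$ has a unique solution $\Omega(z,\xi')$, and that $2d-1$ steps from $\Omega=0$ give its terms of degree less than $2d$.

With this $\Omega$, the pair $(U(z,w_B),\Omega)$ solves $E'_{C\cup D}=0$. By uniqueness in Lemma \ref{lem:series}, it is the series $U'$ of the interconnection. Hence
\begin{align}\label{eq:update}
\begin{split}
F'&=\Phi_{B'}(z,w),\\
G'&=G(z,w_B)+\textstyle\sum_{i\in D}(1-\Omega_i)\inv .
\end{split}
\end{align}
All substituted series have no constant term, so terms of degree $2d$ or more may be discarded throughout. This proves i).

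For ii), do the same with $B'=\emptyset$. Then $w=u_W(z)$, so $x_i=(1-w_i)\inv$ for $i\in W$, and $\sum_{i\in C}x_i=G(z,u_B(z))$.

Each step evaluates at most $R$ monomials in $(z,w_B)$, at most $|W|$ truncated geometric series, and linear combinations of these. A product of truncated series costs $O(R^2)$ operations, and $2d$ and $k$ are at most $R$. Together with the inversion of $\hat A_{DD}$ this gives the operation count.
\end{proof}

\subsection{Main Theorem: Solvability up to a small margin}
For an attachment, with $u(z)$ and $x(z)$ the series of the interconnection, we consider the condition
\begin{align}\label{eq:main}
\begin{split}
&\Lambda_d(x_i)\le1\quad\text{for all }i\in W,\\
&\Lambda_d\bigl(G(z,u_B(z))\bigr)\le1 .
\end{split}
\end{align}
There is one inequality for each new load, as in \cite{JDS}. In addition there is one for each port, and a single one for all closed loads together.

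\begin{theorem}[Plug-and-Play Solvability up to a Margin]\label{thm:main}
Fix $d\ge1$. Let a grid be built from the empty grid by any sequence of attachments, such that at every stage Assumption \ref{as} holds and there are at most $k$ ports. At each attachment the following holds.
\begin{enumerate}
\item[i)] Condition \eqref{eq:main} and the next record are computed from the current record and the attachment alone. The record has at most $(k+1)(2d)^{k+1}$ coefficients, and the number of operations is polynomial in this bound and in the size of the attachment.
\item[ii)] If \eqref{eq:main} holds, then the interconnection is feasible.
\item[iii)] If the interconnection has at most $n$ loads, is $(1+\eps)$-feasible with $0<\eps\le1$, and
\begin{align}\label{eq:d}
d\ge\frac{10\kappa}{\eps}\ln\frac{300\,n\kappa^2}{\eps^2},
\end{align}
then \eqref{eq:main} holds.
\end{enumerate}
\end{theorem}
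\begin{proof}
The empty grid has no ports and $G=0$. Thus i) follows from Lemma \ref{lem:update} by induction.

By linearity of $\Lambda_d$,
\[
\Lambda_d\bigl(G(z,u_B(z))\bigr)=\textstyle\sum_{i\in C}\Lambda_d(x_i),
\]
and all summands are nonnegative. Hence \eqref{eq:main} implies $\Lambda_d(x_i)\le1$ at every load, and Theorem \ref{thm:cert}.i gives ii).

For iii), put $\gamma:=\eps/(5\kappa)$. By Theorem \ref{thm:cert}.ii, each left-hand side in \eqref{eq:main} is at most $2en\,d^2e^{-\gamma d}$. Since $d^2e^{-\gamma d/2}\le16/(e\gamma)^2$, this is at most
\[
\frac{800}{e}\,\frac{n\kappa^2}{\eps^2}\,e^{-\eps d/(10\kappa)},
\]
which is less than $1$ by \eqref{eq:d}, because $800/e<300$.
\end{proof}

The record depends only on the grid and its ports, and not on the order of assembly. This is why the margin $\eps$ does not accumulate over the attachments.\footnote{The highest source voltage $\bar V$ need not be known when the record is formed. In physical units, replace $z(1-V_j)$ by $\zeta_0-\zeta_1V_j$ and $zP_i$ by $\zeta_2P_i$ in \eqref{eq:Erow}. The update is purely algebraic and works with these two extra variables. Substituting $(\zeta_0,\zeta_1,\zeta_2)=(z,z/\bar V,z/\bar V^2)$ recovers the record above.}

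An interconnection certified by \cite[Theorem 15]{JDS} satisfies the strict inequality \eqref{eq:sdb}, again by \cite[Theorem 10 and Lemma 12]{JDS}. It is therefore $(1+\eps)$-feasible for some $\eps>0$, and satisfies \eqref{eq:main} for all large $d$. The same is true of every nonnegative demand vector in the interior of the feasible set characterized in \cite{partI}. We do not claim these inclusions for a fixed small $d$.

\subsection{Example of a record}
\begin{example}
Take the two-load grid of Example \ref{ex:gap} with $B=\{1\}$. Equation \eqref{eq:U} reads $U=\xi+pz/(1-U)$, and gives
\begin{align*}
G&=\frac{2}{1-\xi+\sqrt{(1-\xi)^2-4pz}},\\
F&=\xi-pz\Bigl(G+\frac1{1-\xi}\Bigr).
\end{align*}
The record of order $1$ is the pair $\xi-2pz$ and $1+\xi+pz$. When load 3 is attached, the truncated equations $\Phi=0$ are
\[
w_1-2pz+g(w_1-w_3)=0,\qquad g(w_3-w_1)=pz.
\]
To first order, $w_1=3pz$, $w_3=(3+1/g)pz$ and $G=1+4pz$. Hence \eqref{eq:main} holds for $p\le1/16$, for every $g\ge1$.

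For $g=1$, the voltages $(16/27,\,4/9,\,4/9)$ solve \eqref{eq:pf} with $p=16/243>1/16$. By Theorem \ref{thm:main}, every $p<16/243$ is certified at a sufficiently high order. This includes demands for which \eqref{eq:sdb} fails.
\end{example}

\section{Limits of plug-and-play conditions}\label{sec:limits}
Theorem \ref{thm:main} needs a margin, and its cost grows quickly with $k$. We now ask how far either feature can be avoided.

\subsection{The threshold $1+\kappa^2$}
\begin{defn}
A \emph{scheme with ratio $\rho\ge1$} assigns to each grid with $k$ labeled ports a list of real numbers, its \emph{message}, in an arbitrary way. A decision algorithm reads the message and the data of one attachment, using arithmetic operations and comparisons of real numbers. It must reject if the interconnection is infeasible, and accept if it is $\rho$-feasible.
\end{defn}

On a given family of instances, let $s$ be the largest length of a message and $t$ the largest number of steps of the algorithm. On instances with at most $n$ loads, Theorem \ref{thm:main} provides a scheme with ratio $1+\eps$.

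\begin{theorem}\label{thm:limits}
Fix $\kappa\ge1$ and let Assumption \ref{as} hold.
\begin{enumerate}
\item[i)] If $\rho>1+\kappa^2$, there is a scheme with ratio $\rho$ and $s=O(k^2)$, for which $t$ is polynomial in $k$ and in the size of the attachment. Neither bound depends on the number of closed loads.
\item[ii)] If $1\le\rho<1+\kappa^2$, every scheme with ratio $\rho$ has $st\ge2^{\Omega(k)}$, already on instances with $2^{O(k)}$ loads and attachments of size $O(k)$.
\item[iii)] If $k\ge2$ and $0<\eps\le1/10$, every scheme with ratio $1+\eps$ has $st\ge c_k\eps^{-(k-1)/2}$, already on instances with at most $c_k'\eps^{-(k-1)/2}$ loads and attachments of size $O(k)$.
\end{enumerate}
The constants in i) and ii) depend only on $\rho$ and $\kappa$, and $c_k,c_k'>0$ depend only on $k$.
\end{theorem}

For equal source voltages the threshold is $2$. Letting $\eps\to0$ in iii) shows that, from two ports on, no exact scheme has a cost independent of the grid. Unlike the record, the message in i) is computed from the whole grid, and we give no rule for updating it. The attachment may, however, consist of any number of microgrids.

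\subsection{A short message above the threshold}
The idea is that for $\rho>1+\kappa^2$ the closed loads survive a uniform port voltage which is lower than any that actually occurs. Their effect on the ports is then well approximated by a sparse polynomial.

\begin{proof}[Proof of Theorem \ref{thm:limits}.i]
The hypothesis is equivalent to $1/\rho<(1-1/\rho)/\kappa^2$. By continuity we can choose $\mu\in(1,\rho)$, $c\in(0,1)$ and $\omega\in(0,\kappa^{-2}]$ such that $\nu:=c^2\mu>1$ and
\[
\beta:=\sqrt{\tfrac1\rho+\bigl(1-\tfrac1\rho\bigr)\omega}\ <\ \beta_0:=\tfrac c\kappa\sqrt{1-\tfrac\mu\rho}.
\]
Put $a:=1-\beta$ and $a_0:=1-\beta_0$, so that $0<a_0<a<1$. Let $K:=((1-1/\rho)\omega)^{-1/2}$. We call the old grid \emph{admissible} if $X(1,a\one)$ converges and is at most $K\one$.

\emph{Step 1: if the interconnection is $\rho$-feasible, the old grid is admissible.}
Let $q\le\one$ be the squared voltages of a solution for $\rho P$. By convexity,
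\[
q':=q/\rho+(1-1/\rho)\omega\one
\]
satisfies \eqref{eq:Q} at every load. Its entries lie in $[K^{-2},\beta^2]$, and $q'_j\le V_j^2$ at each source $j$. Raise the source entries to $V_j^2$ and the port entries to $\beta^2$. This preserves \eqref{eq:Q} on $C$. Thus $w:=\one-\sqrt{q'_C}$ satisfies $E_C(1,(w,a\one))\ge0$. Multiplying by $A_{CC}\inv$ and applying Lemma \ref{lem:series} to \eqref{eq:U} gives $X(1,a\one)\le(\one-w)\inv\le K\one$.

\emph{Step 2: the message.}
If the grid is not admissible, the message tells the algorithm to reject, which is allowed by Step 1. Otherwise define
\[
f(\xi):=H\T[P_C]X(1,\xi),\qquad\pi:=H\T P_C.
\]
The series $f$ has nonnegative coefficients, $f(0)\ge\pi$ and $f(a\one)\le K\pi$. We approximate it on $[0,a_0]^k$ by a standard sampling argument.

Let $\eta_0:=(\nu-1)/(8K)$, and choose an integer $\Delta\ge1$ with $(a_0/a)^\Delta\le\eta_0$. On $[0,a_0]^k$, the terms of $f_j$ of degree above $\Delta$ sum to at most $\eta_0K\pi_j$. The sum of the other terms can be written as $m_j\,\mathbb E[(\xi/a_0)^\alpha]$, where $0\le m_j\le K\pi_j$ and $\alpha$ is a random multi-index of degree at most $\Delta$.

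As a function of $\xi/a_0\in[0,1]^k$, each of these monomials takes values in $[0,1]$ and is $\Delta$-Lipschitz in the maximum norm. The cube has an $(\eta_0/\Delta)$-net with $e^{O(k)}$ points. By Hoeffding's inequality and a union bound, there is a sample of $O(k)$ multi-indices whose average is within $\eta_0$ of the expectation on the net. It is then within $3\eta_0$ on the whole cube.

Let $\tilde f_j$ be $m_j$ times this average, plus $4\eta_0K\pi_j$. The polynomial $\tilde f$ has nonnegative coefficients, and on $[0,a_0]^k$
\begin{align}\label{eq:sandwich}
f\le\tilde f\le f+(\nu-1)\pi\le\nu f .
\end{align}
The message consists of $A_{BB}+A_{BC}H$, $b_B+H\T b_C$, $P_B$ and $\tilde f$. Each monomial is specified by at most $\Delta$ indices, so this makes $O(k^2)$ numbers.

\emph{Step 3: the algorithm.}
From now on $A$, $b$, $P$, $I^*$ and $V^*$ belong to the interconnection, and vectors indexed by $B$ are extended by zero to $W$. The message and the attachment give the Schur complement $\hat A$ of $A_{CC}$ in $A$, and the vector $\hat b:=b_W+H\T b_C$. Block elimination shows that $Au=y$ is equivalent to
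\begin{align}\label{eq:block}
u_W=\hat A\inv(y_W+H\T y_C),\quad u_C=Hu_B+A_{CC}\inv y_C.
\end{align}
On the box $[0,a_0]^W$, define the nonnegative, nondecreasing map
\[
T(w):=\hat A\inv\bigl(\hat b+[P_W](\one-w)\inv+\tilde f(w_B)\bigr).
\]
Let $\eta:=(1-c)/\kappa$ and start with $w=0$. In each round, reject if $w$ is outside the box, accept if $T(w)\le w$, and otherwise replace $w$ by $T(w)+\eta\one$. The iterates are nondecreasing, and each replacement raises some entry by more than $\eta$. Hence there are at most $|W|/\eta+2$ rounds.

\emph{Step 4: acceptance implies feasibility.}
Suppose that $T(w)\le w$. Let $u:=(U(1,w_B),w)$, which satisfies $u<\one$ by admissibility, and let $u':=A\inv(b+[P](\one-u)\inv)$. By \eqref{eq:sandwich} and \eqref{eq:block}, $u'_W\le T(w)\le w$. Comparing \eqref{eq:block} with \eqref{eq:U} then gives $u'_C\le u_C$. Thus $v:=\one-u$ satisfies $v\le\one-u'=V^*-Mv\inv$, and Lemma \ref{lem:sub} applies.

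\emph{Step 5: $\rho$-feasibility implies acceptance.}
Let $q$ be as in Step 1, and let $q^*$ be the squared open-circuit voltages at all nodes. The vector $(\mu/\rho)q+(1-\mu/\rho)q^*$ has the correct source entries and satisfies \eqref{eq:Q} for the demands $\mu P$. By Lemma \ref{lem:sub}, there is a solution $V$ for $\mu P$ such that $v:=cV\ge\beta_0\one$. The entries of $\bar w:=\one-v$ lie in $[0,a_0]$, and
\begin{align}\label{eq:wbar}
A\bar w=b+\nu[P]v\inv+(1-c)I^* .
\end{align}
In particular $E_C(1,\bar w)\ge0$, so $X(1,\bar w_B)\le v_C\inv$ by Lemma \ref{lem:series}. From \eqref{eq:sandwich}, \eqref{eq:block} and \eqref{eq:wbar} we obtain
\begin{align*}
T(\bar w_W)&\le\bigl(A\inv(b+\nu[P]v\inv)\bigr)_W\\
&=\bar w_W-(1-c)V^*_W\le\bar w_W-\eta\one .
\end{align*}
All iterates are therefore at most $\bar w_W$. The algorithm cannot reject, so it accepts.
\end{proof}

\subsection{Lower bounds}
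We use the following theorem of Goldberg and Jerrum \cite{GJ}. Suppose that an algorithm with a parameter in $\RR^s$ performs at most $t$ arithmetic operations and comparisons. If, as the parameter varies, it produces all $2^m$ patterns of acceptance on $m$ fixed inputs, then $st\ge c_0m$ for an absolute constant $c_0>0$.

A \emph{probe} is a grid with positive demands, together with a list of $k$ of its nodes, called terminals. Terminals may be sources and may be repeated.

\begin{lemma}\label{lem:probe}
For $j=1,\dots,m$, let $\Pi_j$ be a probe, let $\tau_j>0$, and let $h^j\in\RR^k$ be nonnegative with entries summing to $1$. Suppose that for every $j$:
\begin{enumerate}
\item[a)] the terminal voltages $v$ of every solution of $\Pi_j$ satisfy $h^j\cdot v<\tau_j$;
\item[b)] when the demands of $\Pi_j$ are multiplied by $\rho$, some positive vector satisfies \eqref{eq:sub} strictly in every row, and its terminal voltages $v$ satisfy $h^i\cdot v>\sqrt\rho\,\tau_i$ for all $i\ne j$.
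\end{enumerate}
Then every scheme with ratio $\rho$ has $st\ge c_0m$ on the instances in which a probe is joined by $k$ lines to a grid with at most $m+k$ loads.
\end{lemma}
\begin{proof}
For $J\subseteq\{1,\dots,m\}$ and $\sigma>0$ we define a grid $\mathcal G_J$. Its $k$ ports have zero demand, and each is joined to a source of voltage $1$ by a conductance $\sigma$. For each $i\in J$ there is a closed load with demand $\sigma\tau_i^2/4$, joined to port $l$ by a conductance $\sigma h^i_l$. The equation of this load is
\begin{align}\label{eq:hidden}
V_i\,(h^i\cdot V_B-V_i)=\tau_i^2/4,
\end{align}
which forces $h^i\cdot V_B\ge\tau_i$. Attachment $j$ joins the $l$-th terminal of $\Pi_j$ to port $l$ by a unit conductance, for each $l$.

Let $j\in J$, and suppose that the interconnection is feasible along a sequence $\sigma\to0$. All voltages lie in $(0,1]$. At the loads of the probe they stay away from zero, because the currents are bounded and the demands are positive. The current balance at the ports shows that the currents in the $k$ joining lines, and hence the voltages across them, are $O(\sigma)$. A subsequence therefore converges to a solution of $\Pi_j$ with $h^j\cdot v\ge\tau_j$, contrary to a). So the interconnection is infeasible for small $\sigma$.

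Let $j\notin J$. On the probe take the vector from b). Give port $l$ the voltage $v_l-\sqrt\sigma$, and closed load $i$ the voltage $h^i\cdot V_B/2$. For small $\sigma$ we check \eqref{eq:sub} with all demands multiplied by $\rho$. At a closed load, the left side of \eqref{eq:hidden} is $(h^i\cdot V_B)^2/4\ge\rho\tau_i^2/4$. A port receives the current $\sqrt\sigma$ from its terminal and passes on at most $m\sigma$. A load of the probe supplies an extra current of at most $k\sqrt\sigma$, which the strict inequality absorbs. By Lemma \ref{lem:sub} the interconnection is $\rho$-feasible.

There are finitely many pairs $(J,j)$, so one value of $\sigma$ serves for all. Given the message of $\mathcal G_J$, the algorithm accepts attachment $j$ exactly when $j\notin J$. All $2^m$ patterns occur.
\end{proof}

For part ii) we combine the greedy code construction of Gilbert and Varshamov with a feeder whose squared end voltage falls almost linearly to zero as its demands increase.

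\begin{proof}[Proof of Theorem \ref{thm:limits}.ii]
Choose $\lambda$ and $\gamma\in(0,1)$ with
\[
\frac1{1+\kappa^2}<\lambda,\qquad\rho\lambda<(1-\gamma)^2,
\]
and an integer $\ell$ with $\ell^\gamma\ge4$. For $k\ge\ell$, form $r:=\lfloor k/\ell\rfloor$ disjoint groups of $\ell$ ports. There are $\ell^r$ sets consisting of one port from each group. At most $2^r\ell^{(1-\gamma)r}$ of them share $\gamma r$ or more ports with a given one. Greedy selection therefore gives $m=2^r$ such sets $B_1,\dots,B_m$, any two of which share fewer than $\gamma r$ ports. Let $h^j$ equal $1/r$ on $B_j$ and $0$ elsewhere, and let $\tau_j:=\sqrt\lambda$.

The probe $\Pi_j$ contains a path $0,1,\dots,n_0$, in which node $0$ is a source of voltage $1/\kappa$ and the other nodes are loads. The line from $i-1$ to $i$ has conductance $\zeta^i$, and load $i$ has demand $\zeta^i\lambda/(2n_0\kappa^2)$. The parameters $n_0$ and $\zeta>0$ are chosen below. There is also an isolated source of voltage $1$. Terminal $l$ is node $n_0$ if $l\in B_j$, and the isolated source otherwise.

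In any solution, the line into load $i$ carries at least the current consumed there. Hence
\[
V_{i-1}^2-V_i^2\ge2V_i(V_{i-1}-V_i)\ge\frac{\lambda}{n_0\kappa^2}.
\]
Summation gives $V_{n_0}^2\le(1-\lambda)/\kappa^2<\lambda$, which is a).

For b), choose $\lambda'\in(\rho\lambda,1)$ and assign to the path the voltages $V_i:=\kappa\inv\sqrt{1-\lambda'i/n_0}$. As $n_0\to\infty$, $V_i/V_{i-1}\to1$ uniformly in $i$. So for large $n_0$ and all $i$,
\[
V_i(V_{i-1}-V_i)=\frac{\lambda'}{n_0\kappa^2}\,\frac{V_i}{V_i+V_{i-1}}>\frac{\rho\lambda}{2n_0\kappa^2}.
\]
The strict form of row $i$ of \eqref{eq:sub} is this inequality, with $\zeta V_i(V_i-V_{i+1})$ added on the right if $i<n_0$. It holds for small $\zeta$. For $i\ne j$, more than $(1-\gamma)r$ terminals in $B_i$ have voltage $1$, so $h^i\cdot v>1-\gamma>\sqrt{\rho\lambda}$.

The numbers $\ell$ and $n_0$ depend only on $\rho$ and $\kappa$. Lemma \ref{lem:probe} gives $st\ge c_02^{\lfloor k/\ell\rfloor}$ on instances of the stated size.
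\end{proof}

Part iii) adapts the packing of spherical caps by which the metric entropy of convex sets is bounded from below \cite{Dudley}.

\begin{proof}[Proof of Theorem \ref{thm:limits}.iii]
Put $\delta^2:=30\sqrt k\,\eps$. By a volume argument there are nonnegative Euclidean unit vectors $e^1,\dots,e^m\in\RR^k$ at mutual distance at least $\delta$, where $m$ lies between two positive multiples of $\eps^{-(k-1)/2}$ with factors depending only on $k$. Define
\[
v^j:=0.9\,\one-0.2\,e^j,\quad h^j:=\frac{e^j}{\one\T e^j},\quad\tau_j:=h^j\cdot v^j+\eps .
\]
Then $v^j\in[0.7,0.9]^k$ and $\tau_j\le1$. The terminals of $\Pi_j$ are $k$ loads, each joined to a source of voltage $1$ by a unit conductance. Load $l$ has demand $v^j_l(1-v^j_l)$. In a solution its voltage is $v^j_l$ or $1-v^j_l$, so a) holds.

For b), take the voltages $v^j-\eps\one$. They satisfy \eqref{eq:sub} strictly for the increased demands, because for $y\in[0.7,0.9]$
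\begin{multline*}
(y-\eps)(1-y+\eps)-(1+\eps)y(1-y)\\
=\eps\bigl(2y-1-\eps-y(1-y)\bigr)\ge0.09\,\eps .
\end{multline*}
For $i\ne j$ we have
\[
h^i\cdot(v^j-v^i)=\frac{0.2\,(1-e^i\cdot e^j)}{\one\T e^i}\ge\frac{\delta^2}{10\sqrt k}=3\eps .
\]
Hence $h^i\cdot(v^j-\eps\one)\ge\tau_i+\eps>\sqrt{1+\eps}\,\tau_i$, and Lemma \ref{lem:probe} applies.
\end{proof}

\section{Conclusion and future research}\label{sec:concl}
For resistive DC grids with nonnegative demands and source voltages in a fixed band, we have given a plug-and-play solvability condition whose conservativeness can be reduced to any factor $1+\eps$. It needs no virtual shunts and never revisits a closed load. For a fixed number of ports, its cost is polynomial in $\kappa/\eps$, $\log n$ and the size of the attachment. We have also shown that the exponent must grow linearly with the number of ports, and that for a single attachment the cost changes from exponential to polynomial in this number at the factor $1+\kappa^2$.

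Several questions remain. Our upper and lower bounds on the exponent of $1/\eps$ are both linear in $k$, but they do not coincide. We have not settled the case $\rho=1+\kappa^2$, nor whether a constant factor can be kept over arbitrarily many attachments with a record of length polynomial in $k$. Rounding errors have not been analyzed. Finally, loads which inject power destroy the nonnegativity of the coefficients and call for a different argument.

\end{document}
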